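\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lm}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A direct proof of the infinity norm bounds\\ for the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cvetkovi\'c, Dai, Doroslova\v cki and Li obtained two upper bounds for the infinity norm of the inverse of a complex Nekrasov matrix. We prove both by a single induction over the rows, using only the triangle inequality. The same argument gives the nonsingularity of the matrix and Kolotilina's sharper bound.
\end{abstract}

\section{Introduction}

Let $N:=\{1,\ldots,n\}$. The symbol $\|\cdot\|_\infty$ stands for the maximum norm on $\mathbb C^n$ and for the induced norm on the set $\mathbb C^{n,n}$ of complex $n\times n$ matrices. For $A=[a_{ij}]\in\mathbb C^{n,n}$ with nonzero diagonal entries and for $i=1,\ldots,n$, put
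\begin{align}
h_i(A)&:=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}\,h_j(A)+\sum_{j>i}|a_{ij}|,\label{h}\\
z_i(A)&:=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}\,z_j(A)+1.\label{z}
\end{align}
Empty sums are zero. In particular, $h_i(A)\geq0$ and $z_i(A)\geq1$.

\begin{definition}
A matrix $A\in\mathbb C^{n,n}$, $n\geq2$, with nonzero diagonal entries is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$.
\end{definition}

Varah \cite{Varah} bounded $\|A^{-1}\|_\infty$ for strictly diagonally dominant (SDD) matrices. For the larger class of Nekrasov matrices, Cvetkovi\'c, Dai, Doroslova\v cki and Li \cite[Theorem 2]{CDDL} proved the bounds (\ref{first}) and (\ref{second}) below. They pass from $A$ to its comparison matrix by means of $H$-matrix theory, and factor that matrix in two ways as a triangular matrix times an SDD matrix. Results of Robert \cite{Robert} and Szulc \cite{Szulc} control the SDD factors, to which Varah's bound is then applied. The inverses of the triangular factors are estimated separately.

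Li, Pei, Gao and Li \cite{LPGL} refined both bounds by the same method with an added parameter, and Orera and Pe\~na \cite{OP} obtained other bounds by scaling $A$ to an SDD matrix. The closest result is Kolotilina's bound (\ref{kol}) below \cite[Theorem 2]{Kol}, which implies both bounds of \cite{CDDL}. We take its statement from \cite[Lemma 4]{LDL}. As we recall it, her proof also factors the comparison matrix, and then estimates $\|B^{-1}Q\|_\infty$ for an SDD matrix $B$; we have not been able to check this description against the full text.

A further route is implicit in the work on Sassenfeld's criterion \cite{Sassenfeld} for the Gauss--Seidel method, which is the Nekrasov condition under another name. If $T$ is the lower triangular part of $A$, diagonal included, then Wihler \cite[Propositions 3.2 and 4.3]{Wihler} estimates the iteration matrix $T^{-1}(T-A)$ and bounds $\|A^{-1}T\|_\infty$ by a Neumann series. An additional estimate of $\|T^{-1}\|_\infty$ would give (\ref{first}), but not (\ref{second}), which is sometimes smaller.

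The proof below works with one vector and its image under $A$. It needs no auxiliary matrix, factorization or series, and it uses none of the results just mentioned. Two of its ideas are classical. Looking at a component of largest modulus is the usual way to prove Varah's bound. The induction over the rows, for a vector with $Ax=0$, is the familiar argument for the nonsingularity criterion studied by Gudkov \cite{Gudkov}, and the same induction underlies Sassenfeld's criterion. What we add is to carry $\|Ax\|_\infty$ through this induction: its coefficient turns out to be exactly $z_i(A)$. We have not seen the bounds proved in this way. The bounds themselves are not new.

\section{The estimations and their proof}

\begin{theorem}[\cite{CDDL,Kol}]\label{main}
Every Nekrasov matrix $A=[a_{ij}]\in\mathbb C^{n,n}$ is nonsingular and satisfies
\begin{equation}\label{kol}
\|A^{-1}\|_\infty\leq K:=\max_{i\in N}\frac{z_i(A)}{|a_{ii}|-h_i(A)}.
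\end{equation}
In particular,
\begin{equation}\label{first}
\|A^{-1}\|_\infty\leq
\frac{\displaystyle\max_{i\in N}\frac{z_i(A)}{|a_{ii}|}}
{\displaystyle 1-\max_{i\in N}\frac{h_i(A)}{|a_{ii}|}}
\end{equation}
and
\begin{equation}\label{second}
\|A^{-1}\|_\infty\leq
\frac{\displaystyle\max_{i\in N}z_i(A)}
{\displaystyle\min_{i\in N}\big(|a_{ii}|-h_i(A)\big)}.
\end{equation}
\end{theorem}

The theorem is one row of the following lemma.

\begin{lm}\label{rows}
Let $A\in\mathbb C^{n,n}$ have nonzero diagonal entries, let $\|x\|_\infty=1$, and put $\beta:=\|Ax\|_\infty$. Then
$$|a_{ii}|\,|x_i|\leq h_i(A)+\beta z_i(A)\qquad\mbox{for all }i\in N.$$
\end{lm}

\noindent{\em Proof.} Assume the inequality for all indices $j<i$; for $i=1$ this assumes nothing. Since $a_{ii}x_i=(Ax)_i-\sum_{j\neq i}a_{ij}x_j$ and $|x_j|\leq1$,
\begin{align*}
|a_{ii}|\,|x_i|
&\leq\beta+\sum_{j<i}|a_{ij}|\,|x_j|+\sum_{j>i}|a_{ij}|\\
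&\leq\beta+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}\big(h_j(A)+\beta z_j(A)\big)+\sum_{j>i}|a_{ij}|\\
&=h_i(A)+\beta z_i(A),
\end{align*}
where the last step is (\ref{h}) plus $\beta$ times (\ref{z}). $\Box$

\medskip
\noindent{\em Proof of Theorem \ref{main}.} Given $x$ with $\|x\|_\infty=1$, choose $k$ with $|x_k|=1$. Lemma \ref{rows} for $i=k$ gives
$$\|Ax\|_\infty\geq\frac{|a_{kk}|-h_k(A)}{z_k(A)}\geq\frac1K>0.$$
By homogeneity, $\|x\|_\infty\leq K\|Ax\|_\infty$ for all $x\in\mathbb C^n$. Hence $A$ is nonsingular, and taking $x=A^{-1}y$ gives (\ref{kol}). Finally, in each of the two fractions
$$\frac{z_i(A)/|a_{ii}|}{1-h_i(A)/|a_{ii}|}=\frac{z_i(A)}{|a_{ii}|-h_i(A)},$$
replace the numerator by its maximum over $i$ and the positive denominator by its minimum over $i$. The left fraction yields (\ref{first}) and the right one yields (\ref{second}). $\Box$

\medskip
The application to Gudkov matrices noted in \cite{CDDL} follows as well. If $PAP^T$ is a Nekrasov matrix for some permutation matrix $P$, then $\|A^{-1}\|_\infty=\|(PAP^T)^{-1}\|_\infty$, so all three bounds hold with their right-hand sides computed from $PAP^T$.

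\section{Numerical examples}

To illustrate the last step of the proof, we take the two test matrices of \cite{CDDL} that are not SDD:
$$A_5=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix},\qquad
A_6=\begin{bmatrix}8&-0.5&-0.5&-0.5\\-9&16&-5&-5\\-6&-4&15&-3\\-4.9&-0.9&-0.9&6\end{bmatrix}.$$
For $A_5$, the numbers $z_i$ are $1,\frac76,\frac{82}{33}$ and the differences $|a_{ii}|-h_i$ are $1,\frac{13}{6},\frac{58}{33}$. Thus $K=\frac{41}{29}$, attained in the third row. For $A_6$, the maximum is attained in the second row, where $z_2=\frac{17}{8}$ and $|a_{22}|-h_2=\frac{69}{16}$, so $K=\frac{34}{69}$. The remaining values in the table are those reported in \cite{CDDL}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Matrix & $\|A^{-1}\|_\infty$ & (\ref{kol}) & (\ref{first}) & (\ref{second})\\\hline
$A_5$ & 1.1519 & 1.4138 & 1.4909 & 2.4848\\\hline
$A_6$ & 0.4474 & 0.4928 & 1.1557 & 0.5702\\\hline
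\end{tabular}
\end{center}

Neither of (\ref{first}) and (\ref{second}) dominates the other. Both come from the same quotient, and each exceeds $K$ precisely when no single row attains both the maximum of its numerator and the minimum of its denominator.

\end{document}
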